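\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Er}{\mathcal{E}^{\mathrm{ran}}_N}
\newcommand{\Ed}{\mathcal{E}^{\mathrm{det}}_N}

\title{Optimal Complexity of Sequential Subspace Optimization with Subproblems of Arbitrary Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Subspace Optimization with Subproblems of Arbitrary Dimension}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The Sequential Subspace Optimization method (SESOP) reaches the accelerated rate by solving a three-dimensional subproblem exactly at each step. We ask what can be gained in $\R^n$ from subproblems of an arbitrary dimension $m<n$. For smooth convex functions and $N\le(n-m)/32$ steps, the optimal error of randomized methods is of order $\frac{n-m}{n}LR^2/N^2$, while that of deterministic methods remains of order $LR^2/N^2$. Thus even exact minimization over $99\%$ of the dimensions, chosen adaptively at each step, gains only a constant factor. For quadratic functions we find the complexity, up to absolute constants, for all $3\le m<n$ and all nontrivial accuracies. The optimal rate is attained by a variant of SESOP that does not accumulate gradient inexactness. When $n-m$ is polynomially large in $N$, this variant is also optimal on $\gamma$-quasar-convex functions.
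\end{abstract}

\section*{Introduction}

Exact minimization over a few directions is one of the oldest ways to accelerate a gradient method. SESOP \cite{NZ}, which goes back to Nemirovski, needs three directions and applies also to quasar-convex functions \cite{GGK}. Let $f:\R^n\to\R$ be $L$-smooth, that is, let $\nabla f$ be $L$-Lipschitz in the Euclidean norm. Suppose that we can compute $g$ with
\begin{equation}\label{noise}
\|g(x)-\nabla f(x)\|\le\delta\quad\text{for all }x\in\R^n.
\end{equation}
Kuruzov and Stonyakin \cite{KS} showed that the error of SESOP after $N$ steps is $O(LR^2/(\gamma^2N^2))$ plus a term linear in $\delta$ that does not grow with $N$. Here $R$ bounds the initial distance to a minimizer and $\gamma$ is the quasar-convexity parameter. They proposed to look next at subproblems of dimension less than three.

We go in the opposite direction. \emph{How much faster can a method be if it may solve exactly, at each step, any subproblem of dimension $m$?} For $m=n$ one step is enough. We show that for $3\le m<n$ the answer is governed by the codimension
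$$q=n-m.$$
For smooth convex functions, $\delta=0$ and $1\le N\le q/32$, the optimal error is
\begin{equation}\label{main}
\Theta\Bigl(\frac qn\cdot\frac{LR^2}{N^2}\Bigr)\ \text{with randomization},\qquad
\Theta\Bigl(\frac{LR^2}{N^2}\Bigr)\ \text{without it}.
\end{equation}
The range of $N$ is the largest possible up to a constant, since $q+1$ steps minimize any convex quadratic function.

The classical lower bounds \cite{NY,Nes} concern queries at single points. Nemirovski extended them to affine manifolds of fixed dimension in a space of large dimension (we follow the account in \cite[Sect.~2]{KDG}). The new lower bounds of \cite{KDG} concern subspaces built from a prescribed memory, and those of \cite{AS} allow exact coordinate steps in oblivious methods. For randomized methods with point queries, lower bounds are given in \cite{WS,BHSW,DEM}, and the optimal order in every dimension is found in \cite{OG}. The usual way to handle a subspace query is to hide the unexplored directions almost orthogonally to everything queried so far. This requires $Nm\lesssim n$, whereas for $m\ge n/2$ two queries can span the whole space. We know of no earlier lower bound for general methods in this regime.

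There are three main sections, followed by a conclusion and appendices.

In Section~\ref{s1} we add $m-3$ random coordinates to the subproblems of SESOP and obtain the upper bounds, with an inexact gradient (Theorem~\ref{upper}). This is a short adaptation of the analysis in \cite{NZ,GGK,KS}.

Section~\ref{s2} contains the main result, the randomized lower bound in \eqref{main} (Theorem~\ref{lower}). As in \cite{BHSW}, the difficulty of the problem is placed in a Wishart matrix. As in \cite{Dorn}, we follow its density on the affine space compatible with the answers. The new obstacle is that a subspace minimizer depends nonlinearly on the whole matrix. We show that a query multiplies the density by one determinant, and that the product of these determinants has too low a degree to reveal whether the matrix is nearly singular. The deterministic bound (Theorem~\ref{det}) is simpler.

Section~\ref{s3} shows that the dependence on $\gamma$ is optimal as well, for a smaller range of $N$ (Theorem~\ref{quasar}).

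We now fix the terminology. The starting point is $x_0=0$, and $f^*=\min f$.

\begin{definition}[\cite{HMR,HSS}]
For $0<\gamma\le1$, a differentiable function $f$ is $\gamma$-quasar-convex with respect to its minimizer $x^*$ if
$\langle\nabla f(x),x-x^*\rangle\ge\gamma(f(x)-f^*)$ for all $x$.
\end{definition}

Let $\mathcal F_\gamma$ consist of the $L$-smooth functions of this kind that have $\|x^*\|\le R$ and attain their minimum on every affine subspace. Let $\mathcal Q\subset\mathcal F_1$ be the subclass of convex quadratic functions. We prove \eqref{main} for every class between $\mathcal Q$ and $\mathcal F_1$.

\begin{definition}
A \emph{query} is an affine subspace $V\subset\R^n$ with $\dim V\le m$. The \emph{answer} consists of a global minimizer $x$ of $f$ on $V$, the value $f(x)$ and the vector $g(x)$. A \emph{method} makes $N$ queries and outputs a point $\hat x\in\R^n$. The queries and the output are arbitrary Borel functions of the previous answers and, for a randomized method, of a random seed.
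\end{definition}

A single point is a valid query, so first-order methods are included. We write $\Er(\mathcal F)$ for the infimum over randomized methods of the worst-case value of $\E f(\hat x)-f^*$ when $\delta=0$. The worst case is taken over $f\in\mathcal F$ and over the rule that selects among minimizers. For deterministic methods we write $\Ed(\mathcal F)$.

Three conventions are used in the lower bounds. Both quantities are proportional to $LR^2$ by scaling, so we choose $L$ and $R$ freely. When $f$ is random, we fix the seed and average over it at the end. Finally, we treat $\{\hat x\}$ as one more query and put $k=N+1$.

\section{Subspace Optimization Method with Enlarged Subproblems}\label{s1}

Let $3\le m<n$. We use the standard weights $\omega_0=0$, $\omega_t=\frac12+\sqrt{\frac14+\omega_{t-1}^2}$. For $t\ge1$ they satisfy
\begin{equation}\label{weights}
\omega_t^2-\omega_{t-1}^2=\omega_t,\qquad \sum_{i=1}^t\omega_i=\omega_t^2,\qquad \omega_t\ge\frac{t+1}2 .
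\end{equation}

\begin{algorithm}
\caption{SESOP with subproblems of dimension $m$}\label{alg}
\begin{algorithmic}[1]
\STATE Let $E$ be the span of a uniformly random set of $m-3$ coordinate vectors.
\STATE Let $x_1$ minimize $f$ on $x_0+E$, and put $d_0=0$.
\FOR{$t=1,\dots,N-1$}
\STATE $d_t\leftarrow d_{t-1}+\omega_tg(x_t)$
\STATE Let $x_{t+1}$ minimize $f$ on $x_t+E+\operatorname{span}\{g(x_t),\,x_t-x_0,\,d_t\}$.
\ENDFOR
\RETURN $x_N$
\end{algorithmic}
\end{algorithm}

For $m=3$ this is the method of \cite{KS}. Write $\nabla_t=\nabla f(x_t)$. The optimality of $x_t$ gives
\begin{equation}\label{orth}
\nabla_t\perp E,\qquad \nabla_t\perp x_t-x_0,\qquad \nabla_t\perp d_{t-1}.
\end{equation}
We first bound the weighted sum of the exact gradients.

\begin{lemma}\label{sum}
Let $A_t=\bigl(\sum_{i=1}^t\omega_i^2\|\nabla_i\|^2\bigr)^{1/2}$. Under \eqref{noise},
$\bigl\|\sum_{i=1}^t\omega_i\nabla_i\bigr\|\le A_t+2\delta\omega_t^2$.
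\end{lemma}

\begin{proof}
By \eqref{noise} and \eqref{orth}, $\|d_t\|\le(\|d_{t-1}\|^2+\omega_t^2\|\nabla_t\|^2)^{1/2}+\delta\omega_t$. Induction and \eqref{weights} give $\|d_t\|\le A_t+\delta\omega_t^2$. The sum in the statement is within distance $\delta\omega_t^2$ of $d_t$.\qed
\end{proof}

\begin{theorem}\label{upper}
Let $f\in\mathcal F_\gamma$ and let \eqref{noise} hold. For every choice of $E$, with $\rho=\operatorname{dist}(x^*,E)\le R$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{path}
f(x_N)-f^*\le L\rho^2\min\Bigl\{\frac12,\frac2{\gamma^2N^2}\Bigr\}+\frac{3\rho\delta}\gamma .
\end{equation}
Consequently,
$$\E f(x_N)-f^*\le\frac{q+3}n\,LR^2\min\Bigl\{\frac12,\frac2{\gamma^2N^2}\Bigr\}+3\sqrt{\frac{q+3}n}\,\frac{R\delta}\gamma .$$
\end{theorem}

\begin{proof}
Put $\varepsilon_t=f(x_t)-f^*$. Smoothness gives $\varepsilon_N\le\varepsilon_1\le L\rho^2/2$. This settles the first entry of the minimum and the case $N=1$. Let $T=N-1\ge1$.

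The projection $p$ of $\nabla_t$ on the span of $g(x_t)$ satisfies $\|\nabla_t-p\|\le\delta$. Comparing $x_{t+1}$ with $x_t-p/L$, we get
$$\|\nabla_t\|^2\le\|p\|^2+\delta^2\le2L(\varepsilon_t-\varepsilon_{t+1})+\delta^2 .$$
Put $\Sigma=\sum_{t=1}^T\omega_t\varepsilon_t$ and $D=\sum_{t=1}^T\omega_t^2(\varepsilon_t-\varepsilon_{t+1})\ge0$. By \eqref{weights},
$$D=\Sigma-\omega_T^2\varepsilon_N,\qquad A_T\le\sqrt{2LD}+\delta\omega_T^2 .$$
Let $P$ be the orthogonal projector on $E^\perp$. Quasar-convexity and \eqref{orth} give $\gamma\varepsilon_t\le\langle\nabla_t,P(x_0-x^*)\rangle$. Summing and using Lemma~\ref{sum}, we obtain $\gamma\Sigma\le\rho(\sqrt{2LD}+3\delta\omega_T^2)$. Hence
$$\omega_T^2\varepsilon_N\le\frac\rho\gamma\sqrt{2LD}-D+\frac{3\rho\delta\omega_T^2}\gamma\le\frac{L\rho^2}{2\gamma^2}+\frac{3\rho\delta\omega_T^2}\gamma .$$
Since $\omega_T\ge N/2$, this proves \eqref{path}. Finally, $\E\rho^2=\frac{q+3}n\|x^*\|^2$.\qed
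\end{proof}

\begin{remark}\label{finite}
If $f\in\mathcal Q$ and $\delta=0$, then $q+1$ queries find a minimizer. This is the classical parallel subspace property (cf.\ \cite{Pow}). Take a linear subspace $E'$ of dimension $m$ and affinely independent points $z_1,\dots,z_{q+1}$ in its orthogonal complement. Let $x_j$ minimize $f$ on $z_j+E'$. An affine combination $x=\sum\lambda_jx_j$ has gradient $\sum\lambda_j\nabla f(x_j)\perp E'$, so it minimizes $f$ on $x+E'$. These translates cover $\R^n$. Thus some affine combination has zero gradient, and it is found from a linear system.
\end{remark}

\section{Lower Bounds for Quadratic Problems}\label{s2}

In the lower bounds any $0\le m<n$ is allowed. For the randomized bound assume $q\ge16k$, and put
$$K=4k+1,\qquad \sigma^2=16k/q .$$
Let $W\in\R^{K\times K}$ and $U\in\R^{n\times K}$ have independent entries with the laws $\mathcal N(0,1)$ and $\mathcal N(0,\sigma^2)$, respectively. Put $S=W^\top W$. The pair $(S,U)$ has the density
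$$p(S,U)\propto(\det S)^{-1/2}\exp\bigl(-\tfrac12\operatorname{tr}S-\tfrac1{2\sigma^2}\|U\|_F^2\bigr)$$
for $S\succ0$, and $p=0$ elsewhere. Fix a unit vector $b\in\R^K$ and define
\begin{equation}\label{hard}
f(x)=\min_{y\in\R^K}\Bigl\{\tfrac12y^\top Sy-b^\top y+\tfrac12\|x-Uy\|^2\Bigr\}.
\end{equation}
This quadratic function has the Hessian $(I+US^{-1}U^\top)^{-1}$, so it is strictly convex and $1$-smooth. Moreover,
$$x^*=US^{-1}b,\qquad f^*=-\tfrac12b^\top S^{-1}b .$$

Write a query as $V=\{x:P(x-z)=0\}$, where $P$ is an orthogonal projector of rank at least $q$. Minimizing over $x\in V$ first, we are left with
$$\Psi(y)=\tfrac12y^\top Sy-b^\top y+\tfrac12\|P(z-Uy)\|^2,\qquad M:=\nabla^2\Psi=S+U^\top PU .$$
The minimizer $y$ of $\Psi$ is characterized by
\begin{equation}\label{kkt}
Sy=b+U^\top r,\qquad\text{where } r=P(z-Uy).
\end{equation}
The answer is $x=Uy+r$, $f(x)=\Psi(y)$, $\nabla f(x)=r$.

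It is convenient to disclose more than the answers. We call all data disclosed so far the \emph{record}. It includes linear subspaces $Y\subset\R^K$, $Z\subset\R^n$ and the restrictions $S|_Y$, $U|_Y$, $U^\top|_Z$. Let $\mathcal A$ be the affine space of pairs $(S,U)$, with $S$ symmetric, that have these restrictions. Block indices $1$ and $2$ refer to $Y$ and $Y^\perp$.

\begin{lemma}\label{post}
The record can be maintained so that, after $j\le k$ queries with projectors $P_1,\dots,P_j$, the following holds.
\begin{itemize}
\item[(i)] The record determines all answers, $b\in Y$, $\dim Y\le j+1$ and $\dim Z\le2j$.
\item[(ii)] Given the record, $(S,U)$ has on $\mathcal A$ a Lebesgue density proportional to
\begin{equation}\label{tilt}
p(S,U)\prod_{t\in\mathcal I}\det(S+U^\top P_tU),
\end{equation}
where the set $\mathcal I\subset\{1,\dots,j\}$ is determined by the record.
\end{itemize}
\end{lemma}

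\begin{proof}
Suppose that we disclose the value of a linear function of $(S,U)$ chosen from the record. By Fubini's theorem this only restricts the density to a smaller affine space. We start in this way with $Y=\R b$ and $Z=\{0\}$.

Consider the next query. The minimizer $y^0$ of $\Psi$ on $Y$ and the vector $r^0=P(z-Uy^0)$ are determined by the record. Disclose $U^\top r^0$ and add $r^0$ to $Z$. Let $\pi$ be the resulting density on $\mathcal A$. The vector
$$h=-\nabla\Psi(y^0)=b+U^\top r^0-Sy^0\in Y^\perp$$
is now known. If $h=0$, then $y=y^0$, the answer is known, and the step is complete.

Let $h\ne0$, and let $w$ be the component of $y$ in $Y^\perp$. The equation $M(y-y^0)=h$ reads
\begin{equation}\label{schur}
y=y^0+w-M_{11}^{-1}M_{12}w,\qquad \hat Mw=h,
\end{equation}
where $\hat M=M_{22}-M_{21}M_{11}^{-1}M_{12}$. In particular, $w\ne0$.

Fix $U$. The only free block of $S$ is $S_{22}$, and $\hat M-S_{22}$ does not depend on it. On the open set where $S\succ0$, the map $S_{22}\mapsto w=\hat M^{-1}h$ has the differential $\Delta\mapsto-\hat M^{-1}\Delta w$. The map $\Delta\mapsto\Delta w$ from symmetric matrices to $Y^\perp$ is surjective. Denote its normal Jacobian by $J(w)>0$. The coarea formula gives, for Borel $\varphi\ge0$,
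\begin{equation}\label{coarea}
\int\varphi\,\pi\,dS_{22}=\int_{Y^\perp\setminus\{0\}}\frac{dw}{J(w)}\int_{\{S_{22}:\,\hat Mw=h\}}\varphi\,\pi\,\frac{\det M}{\det M_{11}},
\end{equation}
where the inner integral is with respect to Lebesgue measure on an affine space.

Integrate \eqref{coarea} over $U$ and move the integral over $w$ outside. For fixed $w$, slice the integral over $U$ by the value of $Uw$. The matrix $M_{11}$ is already known, and $M_{12}w$ is determined by $w$ and $Uw$. Hence the vector $y$ defined by the first formula in \eqref{schur} and $r=P(z-Uy)$ are constant on each slice. Slice once more by the value of $U^\top r$, which is now linear in $U$.

On each final slice the condition $\hat Mw=h$ is equivalent to \eqref{kkt}, that is, to
$$Sw=b+U^\top r-S(y-w).$$
The right side is constant on the slice, because $y-w\in Y$. So the pairs with given $(w,Uw,U^\top r)$ fill, within $\{S\succ0\}$, exactly the affine space $\mathcal A'$ associated with $Y+\R w$ and $Z+\R r$. We have obtained
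$$\int_{\mathcal A}\varphi\,\pi=\int\Bigl(\int_{\mathcal A'}\varphi\,\pi\det M\Bigr)\,d\nu(w,Uw,U^\top r)$$
for a measure $\nu$ that does not depend on $\varphi$. It absorbs $J(w)$, $\det M_{11}$ and the constant Jacobians of the two slicings.

Disclose $(w,Uw,U^\top r)$. These data determine the answer, and the new conditional density on $\mathcal A'$ is proportional to $\pi\det M$.\qed
\end{proof}

The determinants in \eqref{tilt} have the same origin as the one in the Kac--Rice formula. The next lemma shows that they cannot exclude a nearly singular $S$.

\begin{lemma}\label{tail}
Condition on the record after $k$ queries. For every unit vector $e\in Y^\perp$ and $0<a\le1$,
$$\PP\bigl(e^\top S^{-1}e\ge a^{-2}\bigr)\ge\frac a{2\sqrt2}.$$
\end{lemma}

\begin{proof}
Write
$$S=S'+s\,ee^\top,\qquad U=U'+\sigma\zeta e^\top,$$
where $s=1/(e^\top S^{-1}e)$ and $\sigma\zeta$ is the projection of $Ue$ on $Z^\perp$. The number $s$ is the Schur complement of the block of $S$ on $e^\perp$. Hence $S'\succeq0$, and $S'$ depends only on the entries of $S$ other than $e^\top Se$, in an orthonormal basis containing $e$.

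Condition also on $S'$ and $U'$. The remaining coordinates on $\mathcal A$ are $s>0$ and $\zeta\in Z^\perp$. Since $\det S$ is proportional to $s$, the factor $p$ is proportional to $s^{-1/2}\exp(-s/2-\|\zeta\|^2/2)$. This is the law of independent $s\sim\chi_1^2$ and a standard Gaussian $\zeta$.

The block of $S+U^\top P_tU$ on $e^\perp$ does not depend on $(s,\zeta)$. Its full determinant is therefore proportional to the Schur complement $s+Q_t(\zeta)$, where
$$Q_t(\zeta)=\min_{\langle y,e\rangle=1}\bigl\{y^\top S'y+\|P_t(U'y+\sigma\zeta)\|^2\bigr\}.$$
This is a nonnegative polynomial of degree at most two, and so a sum of squares of affine functions. Let $\Pi_t$ be the orthogonal projector on
$\operatorname{range}P_t\cap Z^\perp\cap(\operatorname{range}U')^\perp$. Then
$$Q_t(\zeta)\ge\sigma^2\|\Pi_t\zeta\|^2,\qquad \operatorname{rank}\Pi_t\ge q-2k-K\ge q/2+k .$$
Any product $F$ of at most $k$ of the $Q_t$ is a sum of squares of polynomials of degree at most $k$. Lemma~\ref{gauss} of Appendix~\ref{appA} gives, for standard Gaussian $\zeta$,
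$$\E_\zeta[Q_tF]\ge\frac{\sigma^2q}4\,\E_\zeta F=4k\,\E_\zeta F .$$

Put $G(s)=\E_\zeta\prod_{t\in\mathcal I}(s+Q_t(\zeta))$. Expanding the product and applying the last inequality repeatedly, we get
$$0<G(0)\le G(s)\le\Bigl(1+\frac s{4k}\Bigr)^kG(0)\le\exp(s/4)\,G(0).$$
By Lemma~\ref{post}, the conditional law of $s$ is $\chi_1^2$ reweighted by $G$. For $\xi\sim\mathcal N(0,1)$ we have $\E\exp(\xi^2/4)=\sqrt2$. Thus
$\PP(s\le a^2)\ge\PP(|\xi|\le a)/\sqrt2\ge a/(2\sqrt2)$.\qed
\end{proof}

We need two published facts about the unconditional law.
\begin{itemize}
\item[(W1)] If $B\in\R^{K\times j}$ has orthonormal columns, then $(B^\top S^{-1}B)^{-1}$ is distributed as $W_j^\top W_j$, where $W_j$ is a $j\times j$ standard Gaussian matrix \cite[Theorem 3.2.11]{Mui}.
\item[(W2)] $\PP(\|W^{-1}\|\ge u\sqrt K)\le2.35/u$ for $u>0$ \cite[Theorem 3.3]{SST}.
\end{itemize}

\begin{theorem}\label{lower}
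There is an absolute constant $c>0$ such that, for $N\ge1$ and $q\ge16(N+1)$,
$$\Er(\mathcal Q)\ge c\,\frac qn\cdot\frac{LR^2}{N^2}.$$
\end{theorem}

\begin{proof}
Run the method on \eqref{hard}. Let $b'$ be uniform on the unit sphere of $b^\perp$ and independent of everything else. Put
$$X=b^\top S^{-1}b=-2f^*,\qquad X'=b'^\top S^{-1}b'.$$
We show that $X'$ may be large whatever the record is, and that $X$ is then usually large too.

Condition on the final record. The block inversion formula gives
$$X'\ge v^\top S^{-1}v,\qquad v=b_2'-S_{21}S_{11}^{-1}b_1'\in Y^\perp ,$$
and $v$ is determined by $b'$ and the record. Since $b\in Y$, we have $\E\|b_1'\|^2=(\dim Y-1)/(4k)\le1/4$. So $\|b_2'\|^2\ge1/2$ with probability at least $1/2$. The law of $b'$ is invariant under $b_1'\mapsto-b_1'$, and at least one of the two signs gives $\|v\|\ge\|b_2'\|$. Hence $\|v\|^2\ge1/2$ with probability at least $1/4$. For $A\ge1$, Lemma~\ref{tail} with $e=v/\|v\|$ and $a=(2A)^{-1/2}$ yields
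\begin{equation}\label{large}
\PP(X'\ge A\mid\text{record})\ge\frac1{16\sqrt A}.
\end{equation}

The event $\Omega=\{f(\hat x)\ge-2\}$ is determined by the record and contains $\{X\le4\}$. By (W1), $1/X\sim\chi_1^2$, so $\PP(\Omega)\ge1/2$. Apply (W1) also to $B=(b,b')$. It shows that $X'/X$ is distributed as the ratio of the squared norms of the two columns of $W_2$. These are independent exponential variables with the same mean, so
$$\PP(X\le8,\ X'\ge A)\le\PP(X'/X\ge A/8)\le8/A .$$
Together with \eqref{large} for $A=2^{18}$, this gives
$$\PP(\Omega\cap\{X>8\})\ge\frac1{32\sqrt A}-\frac8A=2^{-15}.$$
On this event $f^*<-4$, and so $f(\hat x)-f^*\ge2$.

It remains to bound the radius. We have
$$\E\bigl[\|x^*\|^2\mid S\bigr]=\sigma^2n\|S^{-1}b\|^2\le\sigma^2n\|W^{-1}\|^2X .$$
By (W2), the law of $X$ and Markov's inequality, there is an absolute constant $C$ such that $\|x^*\|^2\le C\sigma^2nK$ outside an event of probability $2^{-16}$. Take $L=1$ and $R^2=C\sigma^2nK\le320\,CN^2n/q$. With probability at least $2^{-16}$, the function belongs to $\mathcal Q$ and the error is at least $2$. Hence $\Er(\mathcal Q)\ge2^{-15}$, which is the claim.\qed
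\end{proof}

The factor $q/n$ cannot be obtained without randomization. To see this we adapt the resisting oracle of \cite{NY} to the chain function of \cite{Nes}. A new direction has to be orthogonal to the current subspace, but not to the earlier ones.

\begin{theorem}\label{det}
If $q\ge2(N+1)$, then $\Ed(\mathcal Q)\ge LR^2/(8(N+1)^2)$.
\end{theorem}

\begin{proof}
For a matrix $U$ with orthonormal columns $u_1,\dots,u_k$ put
$$f(x)=F(U^\top x)+\tfrac12\bigl(\|x\|^2-\|U^\top x\|^2\bigr),\qquad F(y)=\tfrac18\sum_{i=1}^k(y_{i-1}-y_i)^2,$$
where $y_0=1$. This function is strictly convex and $1$-smooth, with $f^*=0$ and $\|x^*\|^2=k$. Let $f_t$ be given by the same formula with $u_{t+1},\dots,u_k$ replaced by zero.

On receiving $V_t$, choose a unit vector $u_t$ orthogonal to all points of $V_t$ and to $u_i,x_i$ for $i<t$. This imposes at most $m+2t-1<n$ linear conditions. Return the minimizer $x_t$ of $f_t$ on $V_t$, with the value and gradient of $f_t$.

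At the end, $\langle u_i,x_t\rangle=0$ for all $i\ge t$. Thus $\partial_iF(U^\top x_t)=0$ for $i>t$, and $f$ and $f_t$ have the same value and gradient at $x_t$. By convexity $x_t$ minimizes $f$ on $V_t$, so all answers are correct for $f$. Finally, $\langle u_k,\hat x\rangle=0$, and the Cauchy--Schwarz inequality gives $f(\hat x)\ge1/(8k)=\|x^*\|^2/(8k^2)$.\qed
\end{proof}

Theorems \ref{upper}--\ref{det} prove \eqref{main}. For quadratic functions they give the complexity in the whole range of parameters.

\begin{corollary}\label{cor}
Let $3\le m<n$, $\delta=0$ and $0<\varepsilon\le LR^2/4$. Up to absolute constants, the least number of queries that guarantees expected error $\varepsilon$ on $\mathcal Q$ equals
$$\min\Bigl\{q,\ 1+\sqrt{\frac qn\cdot\frac{LR^2}\varepsilon}\Bigr\}\qquad\text{and}\qquad\min\Bigl\{q,\ \sqrt{\frac{LR^2}\varepsilon}\Bigr\}$$
for randomized and deterministic methods, respectively.
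\end{corollary}

\begin{proof}
The upper bounds follow from Remark~\ref{finite} and Theorem~\ref{upper}, with a random or a fixed $E$. The two functions $\frac L2\|x\pm z\|^2$ with $\|z\|=R$ show that $N\ge1$ is necessary. For $N\ge1$, either $N>q/32$ or Theorems~\ref{lower} and~\ref{det} apply.\qed
\end{proof}

\begin{remark}
The lower bounds place no restriction on how the subspaces are built. They cover exact block minimization with adaptive blocks, as well as sequences of Galerkin corrections for a positive definite linear system, provided that the method learns about $f$ only from the answers.
\end{remark}

\section{Lower Bound for Quasar-Convex Problems}\label{s3}

For point queries the factor $\gamma^{-2}$ is known to be necessary \cite{HSS}. A subspace query solves a large nonconvex problem globally, so it might be expected to remove this factor. When $q$ is large enough, it does not.

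\begin{theorem}\label{quasar}
There are absolute constants $c,C>0$ such that, for $0<\gamma\le1$, $N\ge1$ and $q\ge C(1+\gamma N)^2N^3$,
$$\Er(\mathcal F_\gamma)\ge c\,\frac qn\cdot\frac{LR^2}{(1+\gamma N)^2}.$$
\end{theorem}

\begin{proof}
The hard function is studied in Appendix~\ref{appB}, and the argument is completed in Appendix~\ref{appC}.\qed
\end{proof}

\begin{remark}
This matches Theorem~\ref{upper} with $\delta=0$, although Algorithm~\ref{alg} uses none of $L$, $R$, $\gamma$. The condition on $q$ does not involve $n$, so $m/n$ may be arbitrarily close to one.
\end{remark}

\section*{Conclusion}

We have obtained the following results on the dimension $m$ of the subproblems.
\begin{itemize}
\item For smooth convex functions and $N\le(n-m)/32$, large subproblems improve the optimal randomized error by a factor of order $(n-m)/n$. They do not improve the order of the deterministic error.
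\item For quadratic functions both complexities are determined up to absolute constants in all dimensions.
\item SESOP with one fixed set of random coordinates attains the optimal rate and does not accumulate gradient inexactness. It is also optimal in $\gamma$ under the condition of Theorem~\ref{quasar}.
\end{itemize}

We have not shown that Theorem~\ref{quasar} holds for $q$ of order $N$, and we have not determined the deterministic complexity for small $\gamma$. Our lower bounds use exact gradients. They therefore remain valid under \eqref{noise}, but they do not show that the term with $\delta$ in Theorem~\ref{upper} is optimal.

\appendix

\section{An Estimate for Gaussian Polynomials}\label{appA}

\begin{lemma}\label{gauss}
Let $\zeta$ be a standard Gaussian vector, $\Pi$ an orthogonal projector of rank $d$, and $F$ a sum of squares of polynomials of degree at most $k$. Then
$$\E\bigl[\|\Pi\zeta\|^2F(\zeta)\bigr]\ge\frac{d-k}2\,\E F(\zeta).$$
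\end{lemma}

\begin{proof}
It is enough to take $F=h^2$. Gaussian integration by parts gives
\begin{align*}
\E[\|\Pi\zeta\|^2h^2]&=d\,\E h^2+2\,\E\langle h\,\Pi\zeta,\nabla h\rangle\\
&\ge d\,\E h^2-\E[\|\Pi\zeta\|^2h^2]-\E\|\nabla h\|^2 .
\end{align*}
If $c_\alpha$ are the coefficients of $h$ in the orthonormal Hermite basis, then $\E\|\nabla h\|^2=\sum_\alpha|\alpha|c_\alpha^2\le k\,\E h^2$.\qed
\end{proof}

\section{Technical Lemmas for Theorem \ref{quasar}}\label{appB}

We use a chain with a nonconvex potential, in the spirit of \cite{HSS}, and hide it along random directions, as in \cite{WS}. It is modified so that global minimizers on large subspaces can be controlled.

Let $\gamma\le1/10$, $T=2k\ge4$ and $\ell=\max\{16,40\gamma T\}$. Then $16\le\ell\le4T$. For $y\in[0,1]^T$ and $r\in\R^n$ put $y_0=1$ and
$$\bar y=\frac1T\sum_{i=1}^Ty_i,\qquad H(y)=\sum_{i=1}^T\bigl(\ell(y_{i-1}-y_i)-1\bigr)_+,\qquad\beta(r)=\sqrt{1+\|r\|^2}.$$
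For a matrix $U\in\R^{n\times T}$ with columns $u_i$ define
\begin{align*}
\Phi(r,y)&=\tfrac12\|r\|^2+\bar y\,\beta(r)-1+\sum_{i=1}^T(1-y_i^2)+H(y),\\
f(x)&=\min_{y\in[0,1]^T}\Phi(x-Uy,y).
\end{align*}
Let $f_t$ be defined in the same way under the constraints $y_i=0$ for $i>t$. It depends only on $u_1,\dots,u_t$. All these functions are continuous and coercive. We have $\Phi\ge0$ and $\Phi(0,\one)=0$, where $\one=(1,\dots,1)$. So $f^*=0$ is attained at $x^*=U\one$.

\begin{lemma}\label{class}
If $\|Uy\|\ge4\|y\|$ for all $y\in\R^T$, then $f$ and all $f_t$ are $2$-smooth, and $f$ is $\gamma$-quasar-convex with respect to $x^*$.
\end{lemma}

\begin{proof}
We have $\|\nabla\beta\|\le1$ and $0\preceq\nabla^2\beta\preceq I$. Thus $\nabla_r^2\Phi\preceq2I$, and $f-\|\cdot\|^2$ is concave as a minimum of concave functions. In a direction $(\dot x,\dot y)$, with $\dot r=\dot x-U\dot y$, the second derivative of $\Phi(x-Uy,y)-H(y)+\|x\|^2$ is at least
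\begin{align*}
\|\dot r\|^2-2\|\dot r\|\|\dot y\|-2\|\dot y\|^2+2\|\dot x\|^2
&\ge\tfrac12\|\dot r\|^2+2\|\dot x\|^2-4\|\dot y\|^2\\
&\ge\tfrac14\|U\dot y\|^2-4\|\dot y\|^2\ge0 .
\end{align*}
Since $H$ is convex, $f+\|\cdot\|^2$ is convex. The two properties imply that $f$ is $2$-smooth. The same argument applies to $f_t$.

Put $B=2\sum_iy_i(1-y_i)+H(y)$. We claim that
\begin{equation}\label{front}
B\ge\frac\ell8(1-\bar y).
\end{equation}
If all $y_i>1/4$, then $B\ge T(1-\bar y)/2$, which is enough. Otherwise let $j$ be the first index with $y_j\le1/4$, and let $i\ge0$ be the last index before $j$ with $y_i\ge3/4$. Each of the $\nu=j-i-1$ indices between them contributes at least $3/8$ to the first part of $B$. Also $H(y)\ge\ell/2-\nu-1$. Hence $B\ge\frac38(\nu+H(y))\ge\frac38(\ell/2-1)\ge\ell/8$, and \eqref{front} follows.

Fix $x$, let $y$ attain the minimum in $f(x)$, and put $r=x-Uy$. For $0\le\lambda\le1$,
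$$f(x+\lambda(x^*-x))\le\Phi\bigl((1-\lambda)r,\ y+\lambda(\one-y)\bigr),$$
with equality at $\lambda=0$. Take right derivatives at $\lambda=0$. Since $H$ is convex and $H(\one)=0$, we get
$$\langle\nabla f(x),x-x^*\rangle\ge\|r\|^2-(1-\bar y)\beta(r)+B\ge\tfrac12(\|r\|^2+B).$$
The last step uses $\beta(r)\le1+\|r\|^2/2$ and the bound $1-\bar y\le B/2$ from \eqref{front}. On the other hand, \eqref{front} and $\ell\le4T$ give
$$f(x)\le\|r\|^2+2T(1-\bar y)+B\le\frac{20T}\ell(\|r\|^2+B).$$
It remains to note that $\ell/(40T)\ge\gamma$.\qed
\end{proof}

Consider a query $V=\{x:P(x-z)=0\}$. Write $Pu_i=u_i^\parallel+u_i^\perp$, where $u_i^\parallel$ is the projection of $Pu_i$ on the span of $Pz$ and all $Pu_j$ with $j\ne i$. Call the index $i$ \emph{hidden} for this query if
$$\|u_i^\parallel\|\le\frac1{2T},\qquad\|u_i^\perp\|^2\ge2\ell^2 .$$

\begin{lemma}\label{progress}
If all indices $i\ge t$ are hidden, then every minimizer $(x,y)$ of $\Phi(x-Uy,y)$ on $V\times[0,1]^T$ has $y_i=0$ for $i>t$. If all indices are hidden, then $\|Uy\|\ge4\|y\|$ for all $y\in\R^T$.
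\end{lemma}

\begin{proof}
The function $\Phi$ is strictly increasing in $\|r\|$. So $y$ minimizes $\Phi(r(y),y)$ with $r(y)=P(z-Uy)$. Note that $\langle u_i^\perp,r\rangle=-y_i\|u_i^\perp\|^2$, and that $\nabla_r\Phi=\alpha r$ with $\alpha\in[1,2]$. For hidden $i$, the derivative of $\Phi(r(y),y)-H(y)$ in $y_i$ therefore equals
$$\alpha y_i\|u_i^\perp\|^2-\alpha\langle u_i^\parallel,r\rangle+\frac{\beta(r)}T-2y_i\ \ge\ \ell^2y_i+\frac{\beta(r)-\|r\|}T\ >\ \ell^2y_i .$$
Decreasing $y_i$ increases $H$ at a rate of at most $\ell$. Locally it does not increase $H$ at all if $y_{i-1}-y_i<1/\ell$. Hence, for $i\ge t$, optimality and $y_i>0$ imply both $y_i<1/\ell$ and $y_{i-1}\ge1/\ell$. For $i>t$ the latter contradicts the former applied to $i-1$. This proves the first statement.

For the second, put $v=PUy$. Then
$$\|v\|^2=\sum_iy_i\langle u_i^\perp+u_i^\parallel,v\rangle\ge2\ell^2\|y\|^2-\|y\|\|v\| .$$
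Since $\ell\ge16$, this gives $\|Uy\|\ge\|v\|\ge4\|y\|$.\qed
\end{proof}

\section{Proof of Theorem \ref{quasar}}\label{appC}

For $\gamma>1/10$ the statement follows from Theorem~\ref{lower}, because $\mathcal Q\subset\mathcal F_\gamma$. Let $\gamma\le1/10$ and use the function of Appendix~\ref{appB}. Since $T\le4N$ and $\ell\le160(1+\gamma N)$, we can choose $C$ so that $q\ge512\,\ell^2T^3$. Let $U$ have independent $\mathcal N(0,\sigma^2)$ entries, where now $\sigma^2=8\ell^2/q$. The oracle selects the lexicographically first minimizer.

Consider an auxiliary run in which query $t$ is answered for $f_t$ instead of $f$. If the gradient does not exist, zero is returned. In this run query $t$ depends only on $u_1,\dots,u_{t-1}$. For $i\ge t$, the vector $u_i$ is therefore independent of this query and the other columns taken together. Given those, $\|u_i^\parallel\|^2/\sigma^2$ is a $\chi^2$ variable with at most $T$ degrees of freedom. Likewise, $\|u_i^\perp\|^2/\sigma^2$ is a $\chi^2$ variable with at least $q-T\ge q/2$ degrees of freedom.

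The Chernoff bound gives $\PP(\chi_T^2\ge16T)\le e^{-3T}$ and $\PP(\chi_d^2\le d/2)\le e^{-d/16}$. Our parameters satisfy
$$16T\sigma^2\le\frac1{4T^2},\qquad \frac{\sigma^2q}4=2\ell^2,\qquad \frac q{32}\ge3T .$$
Thus, except with probability $2T^2e^{-3T}<1/4$, all indices $i\ge t$ are hidden for query $t$, for every $t\le k$. By Markov's inequality, $\|U\one\|^2\le R^2:=4\sigma^2nT$ except with probability $1/4$.

Suppose that both events occur, which has probability at least $1/2$. All indices are hidden for the first query. By Lemmas~\ref{progress} and~\ref{class}, $f\in\mathcal F_\gamma$ with $L=2$, and all $f_t$ are differentiable. By Lemma~\ref{progress}, $f$ and $f_t$ have the same minimizers and the same minimal value on the $t$-th subspace. Their gradients agree at these minimizers, because $f\le f_t$ everywhere. By induction on $t$, the true run coincides with the auxiliary one.

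In particular, $f(\hat x)=f_k(\hat x)\ge T-k-1\ge T/4$. Since $LR^2=64\,\ell^2Tn/q$, we conclude that
$$\Er(\mathcal F_\gamma)\ge\frac T8=\frac qn\cdot\frac{LR^2}{512\,\ell^2}.$$
The bound $\ell\le160(1+\gamma N)$ completes the proof.\qed

\end{document}
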